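# On the Strength of Subset Cuts for the Consistent Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lozano, Bergman, and Smith tighten the network-flow model of the consistent path problem with cuts obtained by intersecting subsets of its binary decision diagrams (BDDs). We determine how strong these cuts can be for unconstrained binary cubic optimization. The objective is split over $K$ unreduced BDDs with at most three variables each, and the gap is measured relative to the range of the objective. When all cuts from all subsets of at most $r\ge2$ BDDs are added, the worst-case gap is $\Theta((K/r)^{1/3})$. An explicit instance gives the lower bound, and a randomized choice of subsets attains the upper bound for any number $n$ of variables. If the width of each intersection is instead limited to $W$, and every subterm has its own BDD, the worst-case gap is $\Theta(n/\log W)$. For each fixed degree $k\ge5$, we show that the best exponent of $K/r$ lies between $\frac12-\frac1{4k-10}$ and $\frac12-\frac1{4k-6}$. The Bohnenblust–Hille exponent $\frac12-\frac1{2k}$ is therefore correct in degrees two and three, but wrong from degree six onward.

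**Keywords.** Programming: Integer: Cutting planes; Programming: Integer: Nonlinear; Networks/graphs: Decision diagrams

## 1 Introduction

This paper concerns the limits of cutting planes for the *consistent path problem* (CPP). An instance of the CPP is a collection of *binary decision diagrams* (BDDs). The task is to select one path in each BDD so that the paths agree on shared variables and have maximum total weight.

Bergman and Ciré (2016, 2018) model the CPP with one network flow per BDD. For BDDs with a common variable order, Lozano et al. (2020) describe the convex hull of the integer solutions through cuts derived from the intersection of all the BDDs. That intersection is usually too large to build, so their algorithm intersects selected subsets, which we call *groups*. For the *unconstrained binary cubic optimization problem* (UBCP), they use one BDD per cubic term and group terms that share two variables. Cooper and Castro (2026) also use decision diagrams to separate over subsets of terms, and report their best results with subsets derived from a partition of the variables.

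These studies raise the question of how much could be gained from larger or better chosen groups. We answer it for the UBCP, in the worst case and up to constant factors. With $K$ unreduced three-variable BDDs and groups of size $r$, the ratio between the relaxed and true ranges of the objective can be of order $(K/r)^{1/3}$, even if every group is used. Conversely, $O(K)$ pairs and $O(K/r)$ larger groups always achieve this order. In particular, a bounded worst-case ratio requires groups that contain a constant fraction of all the BDDs.

The closest earlier bounds that we know concern relaxations without such cuts. Answering a question of Luedtke et al. (2012), Boland et al. (2017) show that the McCormick relaxation of a bilinear function has worst-case gap ratio $\Theta(\sqrt n)$, measured pointwise. For a dense function this is the fourth root of the number of terms. Dey et al. (2015) study the approximation of general polytopes by sparse inequalities. We are not aware of earlier tight bounds for binary polynomials as a function of the group size.

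Our proofs draw on two sources. The cubic lower bound is a short application of an inequality and an example due to Littlewood (1930) and Bohnenblust and Hille (1931). Boland et al. (2017) use closely related tools in degree two. The first stage of our upper bound iterates the argument of Rudelson and Vershynin (2007) for the cut norm of a random submatrix; see Alon et al. (2003) and Bei and Wu (2026) for other sampling estimates in higher order. The main new ingredients are a partition inequality for tensors with arbitrary support, and a construction that beats the Bohnenblust–Hille exponent in high degree.

For objectives split over unreduced BDDs with at most $k$ variables each, our contributions are:

1. The worst-case gap $\Theta((K/r)^{1/3})$ for $k=3$ and $\Theta((K/r)^{1/4})$ for $k=2$, for all $2\le r\le K$;
2. The worst-case gap $\Theta(n/\log W)$ for $k=3$ when intersections have width at most $W$ and every subterm has a BDD;
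3. Cubic instances on which branch-and-cut with branching on the original variables needs $2^{\lfloor(1-\delta)n\rfloor}$ leaves, for any fixed $\delta>0$, even with groups containing a small constant fraction of the BDDs; and
4. Bounds showing that the best exponent of $K/r$ is $\frac12-\frac1{4k}+O(k^{-2})$.

We do not determine the exact exponent for $k\ge4$.

Section 2 defines the relaxations and records the classical inequalities that we use. Section 3 gives the lower bounds from explicit instances, and Section 4 presents the grouping algorithm. Section 5 contains the construction for higher degree, and Section 6 lists open questions.

## 2 Preliminaries and Definitions

Table 1 collects the main notation. Logarithms have base two, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive constants that depend only on the degree and may change between occurrences. The symbols $\varepsilon_i$ denote independent uniform signs.

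Table 1: Notation

| Symbol | Explanation |
|---|---|
| $X(B)$ | Variables read by BDD $B$ |
| $K$, $r$ | Number of BDDs and maximum group size |
| $z(\mathcal G)$ | Bound after adding all cuts from the groups in $\mathcal G$ |
| $\gamma_k(K,r)$ | Worst-case gap with groups of size at most $r$ |
| $\bar\gamma(n,W)$ | Worst-case cubic gap with intersections of width at most $W$ |
| $\lVert A\rVert$ | Maximum of the multilinear form $A$ over sign vectors |
| $M_l(A)$ | Sum of the Euclidean norms of the slices of $A$ in position $l$ |

### 2.1 Local Decompositions

We consider maximizing a nonconstant function $f:\{0,1\}^n\to\mathbb R$, with extreme values $f_{\min}$ and $f_{\max}$. There are no constraints, so every assignment $x$ follows one root-to-terminal path in each BDD $B$. Let $f_B(x)$ be the weight of that path.

A *$k$-local decomposition* of $f$ is a collection $\mathcal B$ of BDDs with a common variable order such that $f=\sum_{B\in\mathcal B}f_B$ and $|X(B)|\le k$ for all $B$. It is *full* (unreduced) if every BDD is a complete binary tree whose leaves are identified as the terminal. It is *closed* if every nonempty subset of each $X(B)$ is itself the variable set of a BDD. A decomposition can be closed by adding full BDDs with zero weights.

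The *term decomposition* of a multilinear polynomial has one full BDD for each monomial. The UBCP model of Lozano et al. (2020) is full and 3-local before its optional merging of nodes. Here we regard each McCormick linearization in that model as a full BDD on two variables.

### 2.2 Subset Cuts

The network-flow reformulation (NFR) has a variable $y_a$ for each arc $a$. It sends one unit of flow through each BDD and maximizes $\sum_a w_ay_a$, where $w_a$ is the arc weight. In every layer associated with $x_i$, the total flow on the one-arcs must equal $x_i$.

We say that $y$ *satisfies* a group $\Gamma\subseteq\mathcal B$ if there is a random assignment whose paths use each arc $a$ of each BDD in $\Gamma$ with probability $y_a$. Equivalently, the restriction of $y$ to $\Gamma$ lies in the convex hull of the consistent path collections of $\Gamma$.

The *intersection BDD* of $\Gamma$ is the product diagram, whose nodes are the reachable tuples of component nodes. By the convex hull theorem of Lozano et al. (2020), a solution to the linear relaxation of NFR satisfies $\Gamma$ exactly when it violates no cut from this diagram.

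For a family $\mathcal G$ of groups, let $z(\mathcal G)$ be the optimal value of the linear relaxation restricted to points that satisfy every group in $\mathcal G$. Define

$$\operatorname{gap}(\mathcal G)=\frac{z(\mathcal G)-f_{\min}}{f_{\max}-f_{\min}}.$$

This ratio is at least one, with equality when the bound is exact. It is unchanged by adding a constant to $f$.

Let $\gamma_k(K,r)$ be the supremum of $\operatorname{gap}(\mathcal G)$ over all full $k$-local decompositions with at most $K$ BDDs, where $\mathcal G$ consists of all groups of size at most $r$. Let $\bar\gamma(n,W)$ be the supremum over all closed full 3-local decompositions on at most $n$ variables, where $\mathcal G$ consists of all groups whose intersection BDD has width at most $W$.

### 2.3 Tensors

A real tensor $A=(A_e)$ of order $d$ is indexed by tuples $e=(e_1,\dots,e_d)$. Write

$$A(u^1,\dots,u^d)=\sum_eA_e\,u^1_{e_1}\cdots u^d_{e_d},$$

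and let $\|A\|$ be the maximum of this form over sign vectors. It is also the maximum absolute value over vectors with entries in $[-1,1]$.

We use $\|A\|_q$ and $\langle A,Q\rangle$ for the entrywise norm and inner product. The tensor $A_H$ agrees with $A$ on a set $H$ of tuples and vanishes elsewhere. Let $A_{l,i}$ be the restriction to tuples with $e_l=i$, and set $M_l(A)=\sum_i\|A_{l,i}\|_2$.

We use three classical facts.

**(F1)** For every tensor of order $d$ and every $l\in[d]$,

$$M_l(A)\le C\|A\|\qquad\text{and}\qquad\|A\|_{2d/(d+1)}\le C\|A\|$$

(Littlewood 1930, Bohnenblust and Hille 1931; see Blei 2001).

**(F2)** For real functions $b_i$ on a finite set,

$$\mathbb E\max_u\sum_i\varepsilon_i|b_i(u)|\le\mathbb E\max_u\sum_i\varepsilon_ib_i(u)$$

(Ledoux and Talagrand 1991, inequality (4.20)).

**(F3)** If finite centered Gaussian families satisfy $\mathbb E(Y_u-Y_v)^2\le\mathbb E(Z_u-Z_v)^2$ for all $u,v$, then $\mathbb E\max_uY_u\le\mathbb E\max_uZ_u$. This is the Sudakov–Fernique inequality (Vershynin 2018, Theorem 7.2.11).

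## 3 Lower Bounds

We begin with a way to build fractional points that satisfy many groups at once. Let $k\ge2$, let $V_1,\dots,V_k$ be disjoint sets of variables, and let $S\subseteq V_1\times\dots\times V_k$ be nonempty. Let $A$ have entries $\pm1$ on $S$ and zero elsewhere, and define

$$f_A(x)=\sum_{e\in S}A_e\,x_{e_1}\cdots x_{e_k}.$$

We identify the BDDs in the term decomposition of $f_A$ with the tuples in $S$, and write $\sigma_i=2x_i-1$. For $0<\eta\le1$, call $H\subseteq S$ *$\eta$-admissible* if

$$\eta\langle A,Q\rangle\le\|Q\|\quad\text{for every tensor $Q$ supported on $H$.}$$

**Lemma 1.** *If $H$ is $\eta$-admissible, then there is a random sign vector $\sigma$ on $V_1\cup\dots\cup V_k$ such that:*

*(i) any $k-1$ or fewer coordinates from distinct parts are independent and uniform;*

*(ii) for each $e\in H$, the vector $(\sigma_{e_1},\dots,\sigma_{e_k})$ has the law $\pi_e(s)=2^{-k}(1+\eta A_es_1\cdots s_k)$.*

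*Proof.* Consider the convex hull of the vectors $(\sigma_{e_1}\cdots\sigma_{e_k})_{e\in H}$ over all sign vectors $\sigma$. Since the parts are disjoint, its support function is $Q\mapsto\|Q\|$. It therefore contains $\eta A_H$. Hence some random $\sigma$ has $\mathbb E\,\sigma_{e_1}\cdots\sigma_{e_k}=\eta A_e$ for all $e\in H$.

Independently draw signs $\tau_1,\dots,\tau_k$ uniformly subject to $\tau_1\cdots\tau_k=1$, and multiply all coordinates in $V_l$ by $\tau_l$. The $k$-fold products are unchanged. Any $k-1$ of the $\tau_l$ are independent and uniform, which proves (i). All moments of $(\sigma_{e_1},\dots,\sigma_{e_k})$ now agree with those of $\pi_e$, which proves (ii). □

**Lemma 2.** *In the term decomposition of $f_A$, or in its closure, suppose that $\Gamma\cap S$ is $\eta$-admissible for every $\Gamma\in\mathcal G$. Then*

$$\operatorname{gap}(\mathcal G)\ge\frac{\eta|S|}{2^{k+1}\|A\|}.$$

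*Proof.* Set every $x_i$ to $1/2$. Give the BDD of $e\in S$ the flow induced by $\pi_e$, and give each BDD added by the closure the flow induced by the uniform law. This point is feasible for the linear relaxation. By Lemma 1 it satisfies every group in $\mathcal G$.

Term $e$ contributes $A_e\pi_e(1,\dots,1)=2^{-k}(A_e+\eta)$. The objective value therefore exceeds the average of $f_A$ by $2^{-k}\eta|S|$. That average is at least $f_{\min}$, and $f_{\max}-f_{\min}\le2\|A\|$. □

A set of terms has *load at most $D$* if each term can be charged to one of its variables so that no variable is charged more than $D$ times. Combining such a charging with (F1) is a standard device in harmonic analysis (see Blei 2001).

**Lemma 3.**

*(a) If $H\subseteq S$ has load at most $D$, where $D\ge1$, then $H$ is $(c/\sqrt D)$-admissible.*

*(b) Any set of at most $r$ distinct terms of degree $k$ has load at most $kr^{(k-1)/k}$.*

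*(c) If a group's intersection BDD has width at most $W$, in any variable order, then its cubic terms have load at most $2\log^2W$.*

*Proof.* (a) Apply the Cauchy–Schwarz inequality to the terms charged to each variable, and then use (F1):

$$\langle A,Q\rangle\le\|Q\|_1\le\sqrt D\sum_lM_l(Q)\le C\sqrt D\,\|Q\|.$$

(b) If $h\le r$ terms involve $v$ variables, then $h\le v^k$. One of these variables thus lies in at most $kh/v\le kr^{(k-1)/k}$ terms. Charge those terms to it, delete them, and repeat.

(c) Charge each term to its last variable. Fix $x_i$, and consider the pairs of variables that complete the terms charged to $x_i$. The node reached in the layer of $x_i$ determines the product of each pair.

Suppose these pairs cover $v$ variables. A minimal subfamily covering the same variables has $p\ge v/2$ pairs, and each has a variable that belongs to no other pair of the subfamily. Vary these $p$ variables and set all others to one. This produces $2^p$ different vectors of products, so $2^p\le W$. At most $v^2/2\le2\log^2W$ terms are therefore charged to $x_i$. □

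**Theorem 1.** *For fixed $k\ge2$ and all $1\le r\le K$,*

$$\gamma_k(K,r)\ge c\,(K/r)^{(k-1)/(2k)}.$$

*For $n\ge3$ and $W\ge2$, we also have $\bar\gamma(n,W)\ge cn/\log W$.*

*Proof.* We use the example of Bohnenblust and Hille (1931). Let $m$ be a power of two, and let $\Phi$ be an $m\times m$ Hadamard matrix. Identify each $V_l$ with a separate copy of $[m]$, take $S=[m]^k$, and set

$$A_e=\Phi_{e_1e_2}\Phi_{e_2e_3}\cdots\Phi_{e_{k-1}e_k}.\tag{1}$$

Then

$$A(u^1,\dots,u^k)=(u^1)^{\mathsf T}\Phi\operatorname{diag}(u^2)\Phi\cdots\Phi u^k.$$

The matrix $\Phi$ has operator norm $\sqrt m$, so $\|A\|\le m^{(k+1)/2}$. If the terms in every group have load at most $D$, Lemmas 2 and 3(a) give

$$\operatorname{gap}(\mathcal G)\ge c\,m^{(k-1)/2}/\sqrt D.\tag{2}$$

For the first claim, take the largest such $m$ with $m^k\le K$ and use Lemma 3(b). For the second, take $k=3$ and the largest such $m$ with $3m\le n$, and use Lemma 3(c). □

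In each UBCP group of Lozano et al. (2020), all terms share two variables. Charging each term to its third variable gives load one. By (2), these groups leave a gap of order at least $K^{1/3}$ on this instance, although each may contain $m$ BDDs.

We next ask whether branching can compensate for the weak bound. Call a group *$\beta$-small* if it contains at most $\beta K$ BDDs or its intersection BDD has width at most $2^{\beta n}$. We consider branch-and-cut trees for NFR of the following kind. A cut added at a node involves only the arc variables of one $\beta$-small group and is valid for all integer solutions at that node. At every leaf, the relaxation is infeasible or has value at most $f_{\max}$.

**Theorem 2.** *For every $\delta\in(0,1)$, there are $\beta>0$ and, for infinitely many $n$, explicit cubic polynomials with coefficients $\pm1$ whose term decompositions have the following property. Every such tree has at least $2^{\lfloor(1-\delta)n\rfloor}$ leaves if it branches only on $x$-variables. If it may also branch on arc variables, it has at least $2^{\lfloor(1-\delta)n/3\rfloor}$ leaves.*

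*Proof.* Take $L=\lceil6/\delta\rceil$ parts of $m$ variables each, where $m$ is a large power of two, so that $n=Lm$. Place a copy of the cubic polynomial given by (1) on each triple of parts, and let $f$ be their sum. Then $K\le n^3$ and $|f|\le L^3m^2$.

Let $\rho$ be a partial assignment that fixes at most $(1-\delta)n$ variables. The parts with fewer than $\delta m/2$ free variables contain at most $\delta n/2$ free variables in total. The other parts contain at least $\delta n/2\ge3m$, so there are at least three of them. Let $V_1,V_2,V_3$ be the sets of free variables in three such parts. Put $S=V_1\times V_2\times V_3$, and let $A$ record the coefficients of $f$ on $S$.

By Lemma 3, if $\beta\le1$ and $\Gamma$ is $\beta$-small, then $\Gamma\cap S$ has load at most $3\beta^{2/3}n^2$. For large $n$ it is therefore $\eta$-admissible with $\eta=c/(\beta^{1/3}n)$.

Give each term $e\in S$ the flow induced by $\pi_e$. Give every other term the flow induced by a uniformly random completion of $\rho$. Set the free $x$-variables to $1/2$ and the others according to $\rho$.

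On any $\beta$-small group, these flows are induced by a single random completion of $\rho$. To construct it, use Lemma 1 on $V_1\cup V_2\cup V_3$, and choose the other free variables independently and uniformly. A term outside $S$ contains at most two variables of $V_1\cup V_2\cup V_3$, from distinct parts, so Lemma 1(i) gives it the required law.

Consequently, this point is feasible at every tree node whose branching decisions hold for all completions of $\rho$. Its objective value is at least

$$-L^3m^2+\frac\eta8\left(\frac{\delta m}2\right)^3.$$

This exceeds $L^3m^2\ge f_{\max}$ when $\beta$ is small enough in terms of $\delta$. Such a node is not a leaf.

Each branching variable is a function of at most $b$ original variables, where $b=1$ in the first case and $b=3$ in the second. Suppose that all completions of $\rho$ satisfy the decisions at a node, and that $\rho$ fixes at most $(1-\delta)n-bs$ variables. We show by induction on the height of the node that its subtree has at least $2^s$ leaves.

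The case $s=0$ is immediate. For $s\ge1$, the node is not a leaf. If its branching variable is constant on the completions of $\rho$, pass to the corresponding child. Otherwise, $\rho$ has two extensions, each by at most $b$ variables, that force the two outcomes. Each child then has at least $2^{s-1}$ leaves. Applying this to the root proves the theorem. □

## 4 A Grouping Algorithm

We now show that Theorem 1 is tight for $k\le3$. Define

$$\mu_d=\max\left\{\frac{d-1}2,\;d-2\right\},\qquad\alpha_d=\frac{\mu_d}{2\mu_d+1}.$$

Thus $\alpha_1=0$, $\alpha_2=1/4$, and $\alpha_d=(d-2)/(2d-3)$ for $d\ge3$. This sequence is increasing.

**Theorem 3.** *Fix $k\ge2$, and let $2\le r\le K$. For every full $k$-local decomposition with at most $K$ BDDs, there is a random family $\mathcal G$ of $O(K)$ pairs and $O(K/r)$ groups of size at most $r$ such that*

$$\mathbb E\operatorname{gap}(\mathcal G)\le C(K/r)^{\alpha_k}.$$

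*The family can be drawn without knowing the arc weights. In addition, $\bar\gamma(n,W)\le Cn/\log W$ for $8\le W\le2^n$.*

The proof requires a method for splitting a tensor into sparse pieces of small total norm. Its basic operation is a *balanced partition* of a finite set $Z$ into $t$ classes. Divide $Z$ into $\lceil|Z|/t\rceil$ rows of at most $t$ elements. Independently for each row, send its elements to distinct classes by a uniformly random injection.

Each class has at most $\lceil|Z|/t\rceil$ elements. An element enters a given class with probability $1/t$, and two distinct elements share a class with probability at most $1/t$. For a given class $I$ and real functions $b_i$ on a finite set,

$$\mathbb E\max_u\sum_{i\in I}b_i(u)\le\frac1t\max_u\sum_{i\in Z}b_i(u)+2\,\mathbb E\max_u\sum_{i\in I}\varepsilon_ib_i(u).\tag{3}$$

To verify (3), note that the rows make independent contributions to the sum on the left. Subtract their means, and use Jensen's inequality to replace each mean by an independent copy of the contribution. Each difference is symmetric, so it may be multiplied by a random sign. Separating the two copies gives (3) with one sign per row. Since a row contributes at most one element to $I$, this is equivalent to one sign per element.

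Now take $d$ independent balanced partitions of $[n]$ into $t$ classes, one for each position. The products of their classes divide $[n]^d$ into $t^d$ *boxes*. The next lemma iterates the proof of Theorem 1.5 in Rudelson and Vershynin (2007).

**Lemma 4.** *For every tensor $A$ on $[n]^d$, the boxes $R$ satisfy $\mathbb E\sum_R\|A_R\|\le Ct^{\mu_d}\|A\|$.*

*Proof.* Consider one box $R=I_1\times\dots\times I_d$. Let $\xi^l$ be a vector with independent uniform signs on $I_l$ and zeros elsewhere.

Let $T$ be a fixed tensor of order at least two, one of whose positions is $l$. Write $T_i(u)$ for the value of its $i$th slice in that position at sign vectors $u$ for the other positions. Restricting position $l$ to $I_l$ gives a tensor of norm $\max_u\sum_{i\in I_l}|T_i(u)|$. By (3) and (F2), its expected norm is at most

$$\frac1t\|T\|+2\,\mathbb E\|T(\xi^l)\|.$$

Here $T(\xi^l)$ is the tensor of order one less obtained by substituting $\xi^l$ in position $l$. If $T$ has order one, the expected norm of the restriction is exactly $\|T\|/t$.

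Apply these estimates for $l=1,\dots,d$, each time conditioning on the randomness in the other positions. This gives

$$\mathbb E\|A_R\|\le\sum_{J\subsetneq[d]}2^{|J|}\,t^{|J|-d}\,\mathbb E\|A(\xi^J)\|,\tag{4}$$

where $A(\xi^J)$ is obtained by substituting $\xi^l$ for every $l\in J$.

If $|J|\le d-2$, use $\|A(\xi^J)\|\le\|A\|$. If $J=[d]\setminus\{l\}$, then $A(\xi^J)$ is a vector whose $i$th entry has second moment $t^{-(d-1)}\|A_{l,i}\|_2^2$. In that case, (F1) gives

$$\mathbb E\|A(\xi^J)\|\le t^{-(d-1)/2}M_l(A)\le Ct^{-(d-1)/2}\|A\|.$$

Summing (4) over the $t^d$ boxes proves the lemma. □

We also need a standard Gaussian comparison. Let $\varepsilon\circ A$ be the tensor with entries $\varepsilon_eA_e$.

**Lemma 5.** *Every tensor $A$ of order $d$ satisfies $\mathbb E\|\varepsilon\circ A\|\le\sum_{l=1}^dM_l(A)$.*

*Proof.* Let $g_e$ and $g'_{l,i}$ be independent standard Gaussians. For sign vectors $u=(u^1,\dots,u^d)$, put

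$$Y_u=\sum_eg_eA_e\,u^1_{e_1}\cdots u^d_{e_d},\qquad Z_u=\sum_{l,i}g'_{l,i}\|A_{l,i}\|_2\,u^l_i.$$

If the products indexed by $e$ differ at $u$ and $v$, then $u^l_{e_l}\ne v^l_{e_l}$ for some $l$. Therefore

$$\mathbb E(Y_u-Y_v)^2\le4\sum_{(l,i):\,u^l_i\ne v^l_i}\|A_{l,i}\|_2^2=\mathbb E(Z_u-Z_v)^2.$$

By (F3), $\mathbb E\max_uY_u\le\sqrt{2/\pi}\sum_lM_l(A)$. Writing $g_e=\varepsilon_e|g_e|$ and applying Jensen's inequality gives $\mathbb E\max_uY_u\ge\sqrt{2/\pi}\,\mathbb E\|\varepsilon\circ A\|$. □

Boxes alone do not control group size, because the support of a tensor may concentrate in a few of them. We therefore split the boxes again. The procedure takes a set $S\subseteq[n]^d$, a positive integer $r$, and a number $\Lambda\ge\max\{1,|S|/r\}$.

**Step 1.** Set $t=\lfloor\Lambda^{1/(2\mu_d+1)}\rfloor$ and draw the $t^d$ boxes.

**Step 2.** For each box $R$ that meets $S$, draw a balanced partition of $S\cap R$ into $\lceil|S\cap R|/r\rceil$ classes. Return the family $\mathcal H$ of all these classes.

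Every member of $\mathcal H$ has at most $r$ tuples. Since $2\mu_d+1\ge d$, we have $t^d\le\Lambda$, and hence $|\mathcal H|\le2\Lambda$.

**Lemma 6.** *Every tensor $A$ supported on $S$ satisfies*

$$\mathbb E\sum_{H\in\mathcal H}\|A_H\|\le C\Lambda^{\alpha_d}\|A\|.$$

*Proof.* Assume $\|A\|=1$. Put $q=2d/(d+1)$ and $\tau=t^{-(d+1)/2}$. Write $A=A'+A''$, where $A'$ contains the entries of absolute value greater than $\tau$. By (F1),

$$\|A'\|_1\le C\tau^{1-q}=Ct^{(d-1)/2},\qquad\|A''\|_2^2\le C\tau^{2-q}=C/t.\tag{5}$$

Condition on the boxes and apply (3) to each class from Step 2, with $b_e(u)=A_eu^1_{e_1}\cdots u^d_{e_d}$. Lemmas 4 and 5 then give

$$\begin{aligned}\mathbb E\sum_H\|A_H\|&\le\mathbb E\sum_R\|A_R\|+2\,\mathbb E\sum_H\|\varepsilon\circ A_H\|\\&\le Ct^{\mu_d}+2\|A'\|_1+2\sum_{l=1}^d\mathbb E\sum_HM_l(A''_H).\end{aligned}\tag{6}$$

Fix a position $l$. Let $N_i$ count the tuples of $S$ with $e_l=i$. Let $\nu_i$ count the classes created in boxes whose $l$th side contains $i$. There are $t^{d-1}$ such boxes, and in expectation they contain at most $N_i+|S|/t$ tuples of $S$. Hence

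$$\mathbb E\nu_i\le t^{d-1}+\frac{N_i+|S|/t}r\le\frac{2\Lambda}t+\frac{N_i}r.$$

The slice $A''_{l,i}$ is divided among at most $\nu_i$ classes. The Euclidean norms of its pieces therefore sum to at most $\sqrt{\nu_i}\,\|A''_{l,i}\|_2$. Using $\mathbb E\sqrt{\nu_i}\le\sqrt{\mathbb E\nu_i}$, the Cauchy–Schwarz inequality, and $\sum_iN_i\le\Lambda r$, we obtain

$$\begin{aligned}\mathbb E\sum_HM_l(A''_H)&\le\sqrt{2\Lambda/t}\;M_l(A)+\sum_i\sqrt{N_i/r}\;\|A''_{l,i}\|_2\\&\le\sqrt{2\Lambda/t}\;M_l(A)+\sqrt\Lambda\,\|A''\|_2\\&\le C\sqrt{\Lambda/t}.\end{aligned}$$

The last step uses (F1) and (5). Since $(d-1)/2\le\mu_d$, the right side of (6) is at most $C(t^{\mu_d}+\sqrt{\Lambda/t})$. The choice of $t$ makes both terms $O(\Lambda^{\alpha_d})$. □

*Proof of Theorem 3.* For each nonempty set $T$ contained in some $X(B)$, choose one BDD whose variables include $T$, and call it the *host* of $T$. Put the pair consisting of $B$ and the host of $T$ in $\mathcal G$, for every $B$ and every nonempty $T\subseteq X(B)$. There are at most $2^kK$ such pairs.

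For $d\in[k]$, let $S_d$ consist of the ordered $d$-tuples of distinct variables that lie in a common BDD. Then $|S_d|\le k!K$. Run the procedure on $S_d$ with $\Lambda=k!K/r$, obtaining $\mathcal H_d$. For each $H\in\mathcal H_d$, add to $\mathcal G$ the group formed by the hosts of its tuples. The resulting family has the required size and does not depend on the weights.

Let $(x,y)$ be a solution to the linear relaxation that satisfies every group in $\mathcal G$. In a full BDD, each arc entering the terminal corresponds to exactly one assignment of $X(B)$. The flow thus determines a probability law on these assignments.

Write $\sigma_T=\prod_{i\in T}(2x_i-1)$ for a binary assignment $x$. The pairs in $\mathcal G$ ensure that $\sigma_T$ has the same mean $\hat y_T$ in every BDD containing $T$. Expand each $f_B$ in the functions $\sigma_T$, and sum these expansions to obtain $f=\sum_T\hat f_T\sigma_T$. The objective value of $y$ is then

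$$\hat f_\emptyset+\sum_{T\ne\emptyset}\hat f_T\hat y_T.\tag{7}$$

Let $\Delta=f_{\max}-f_{\min}$ and $p_d(\sigma)=\sum_{|T|=d}\hat f_T\sigma_T$. The multilinear polynomial $p=p_1+\dots+p_k$ has absolute value at most $\Delta$ on sign vectors, and hence on $[-1,1]^n$. For $\sigma$ in this cube, the univariate polynomial $s\mapsto p(s\sigma)$ has degree at most $k$ and is bounded by $\Delta$ on $[-1,1]$. Its coefficients $p_d(\sigma)$ are therefore bounded by $C\Delta$.

Let $A^d$ have entry $\hat f_T/d!$ at every ordering of each $d$-set $T$, and zero entries elsewhere. It is supported on $S_d$. The polarization identity

$$A^d(u^1,\dots,u^d)=\frac1{d!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_d\;p_d\Big(\sum_l\varepsilon_lu^l\Big)\Big]$$

and the homogeneity of $p_d$ give $\|A^d\|\le C\Delta$.

For $H\in\mathcal H_d$, the point $y$ satisfies the group of hosts of $H$. Hence there is a random sign vector $\sigma$ with

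$$\sum_{e\in H}A^d_e\,\hat y_{\{e_1,\dots,e_d\}}=\mathbb E\,A^d_H(\sigma,\dots,\sigma)\le\|A^d_H\|.$$

Substituting in (7) and using $\hat f_\emptyset\le f_{\max}$ yields

$$z(\mathcal G)\le f_{\max}+\sum_{d=1}^k\sum_{H\in\mathcal H_d}\|A^d_H\|.\tag{8}$$

Lemma 6 now proves the first claim.

For the second claim, let $k=3$ and let the decomposition be closed. Choose the host of $T$ to have variable set exactly $T$. Put $v=\lfloor(\log W)/3\rfloor\ge1$, draw boxes with $t=\lceil n/v\rceil$, and let $\mathcal H_d$ consist of the sets $S_d\cap R$, without further splitting.

Every group, including each pair, now involves at most $3v$ variables. Its intersection BDD has width at most $2^{3v}\le W$. Since $\mu_d\le1$ for $d\le3$, inequality (8) and Lemma 4 bound the expected gap by $1+Ct\le Cn/\log W$. □

Theorems 1 and 3 together give the worst-case gaps in low degree.

**Corollary 1.** *For $2\le r\le K$ and $8\le W\le2^n$,*

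$$\gamma_2(K,r)=\Theta\big((K/r)^{1/4}\big),\qquad\gamma_3(K,r)=\Theta\big((K/r)^{1/3}\big),\qquad\bar\gamma(n,W)=\Theta(n/\log W).$$

## 5 Results for Higher Degree

Corollary 1 suggests that the exponent $(k-1)/(2k)$ of Theorem 1 might be correct in every degree. The following theorem refutes this for $k\ge6$.

**Theorem 4.** *For fixed $k\ge5$ and $K^{3/5}\le r\le K$,*

$$\gamma_k(K,r)\ge c\,(K/r)^{(k-3)/(2k-5)}.$$

The construction attaches a rank-one cubic tensor to each edge of a sparse random hypergraph. A group can concentrate its terms on only a few hypergraph vertices, and those vertices span few edges. We bound the contribution of these edges by using their rank-one structure. The other terms of the group have small load.

*Proof.* Put $j=k-3$, $m=\lfloor K^{1/5}\rfloor$, and $\Lambda=m^5/r$. Then $K/(32r)\le\Lambda\le m^2$. Since every gap is at least one, we may assume $\Lambda\ge1$. Set $t=\Lambda^{1/(2j+1)}$, so that $1\le t^j\le m$. We use $k$ disjoint parts of variables, each identified with $[m]$.

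**Step 1: The hypergraph.** We construct $F\subseteq[m]^j$ with $|F|=m^2$ such that

$$|F\cap(U_1\times\dots\times U_j)|\le(j+2)\,m^2t^{-j}\quad\text{whenever all }|U_l|\le m/t.\tag{9}$$

For each choice of the first two entries, include one tuple whose other entries are independent and uniform. For fixed sets $U_l$, the count $Y$ in (9) is a sum of independent indicators with mean at most $m^2t^{-j}$. Thus $\mathbb E\exp(Y)\le\exp(2m^2t^{-j})$, and

$$\Pr\big(Y>2m^2t^{-j}+jm\big)\le\exp(-jm).$$

There are at most $2^{jm}$ choices of the sets, and $m\le m^2t^{-j}$. Some $F$ therefore satisfies (9).

**Step 2: The coefficients.** For each $h\in F$, draw independent uniform sign vectors $a^h,b^h,c^h\in\{\pm1\}^m$. Put $S=F\times[m]^3$ and

$$A_{(h,i_1,i_2,i_3)}=a^h_{i_1}b^h_{i_2}c^h_{i_3}.$$

There are $m^5\le K$ terms. We claim that some choice of signs gives $\|A\|\le Cm^3$.

At fixed sign vectors, the form equals $m^{3/2}\sum_{h\in F}Y_h$. The $Y_h$ are independent and symmetric. Each is a product of three independent sums of $m$ uniform signs, with each sum divided by $\sqrt m$. The even moments of these normalized sums are at most the Gaussian moments, so

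$$\mathbb EY_h^{2s}\le\big((2s-1)!!\big)^3\le(2s)!\,2^ss!.$$

Expanding the power gives

$$\mathbb E\Big(\sum_hY_h\Big)^{2m}\le(2m)!\,2^m\sum_{(s_h)}\prod_hs_h!,$$

where the sum ranges over nonnegative integer vectors with $\sum_hs_h=m$.

There are $\binom{m^2}p\binom{m-1}{p-1}$ such vectors with exactly $p$ positive entries. Each has $\prod_hs_h!\le m^{m-p}$. Also, $\binom{m^2}p\le m^{2p}/p!\le m^p\mathrm e^m$. Summing over $p$ gives

$$\mathbb E\Big(\sum_hY_h\Big)^{2m}\le(2m)^{2m}\,2^m\,(2\mathrm em)^m=(16\mathrm em^3)^m.$$

For sufficiently large $C$, Markov's inequality bounds the probability that $|\sum_hY_h|>Cm^{3/2}$ by $2^{-(k+1)m}$. A union bound over the $2^{km}$ choices of sign vectors proves the claim. Fix such a tensor $A$.

**Step 3: The groups.** Let $H\subseteq S$ have at most $r$ tuples, and let $Q$ be supported on $H$. For $h\in F$, let $Q^h$ be the order-three slice of $Q$ at $h$. Its contribution to $\langle A,Q\rangle$ is

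$$Q^h(a^h,b^h,c^h)=\mathbb E\Big[u^1_{h_1}\cdots u^j_{h_j}\;Q(u^1,\dots,u^j,a^h,b^h,c^h)\Big]\le\|Q\|,\tag{10}$$

where $u^1,\dots,u^j$ are independent uniform sign vectors.

For $l\le j$, let $U_l$ contain the indices that occur in position $l$ of more than $rt/m$ tuples of $H$. Then $|U_l|\le m/t$. By (9) and (10), the slices with $h\in U_1\times\dots\times U_j$ contribute at most $(j+2)m^2t^{-j}\|Q\|$.

Every remaining tuple $e$ has $e_l\notin U_l$ for some $l\le j$. By the Cauchy–Schwarz inequality and (F1), these tuples contribute at most

$$\sum_{l\le j}\sum_{i\notin U_l}\|Q_{l,i}\|_1\le\sqrt{rt/m}\;\sum_{l\le j}M_l(Q)\le Cm^2t^{-j}\|Q\|.$$

The last step uses $rt/m=m^4t/\Lambda=m^4t^{-2j}$.

Thus every group of size at most $r$ is $\eta$-admissible with $\eta=ct^j/m^2\le1$. Lemma 2 gives a gap of at least

$$\frac{\eta m^5}{2^{k+1}\|A\|}\ge ct^j=c\Lambda^{j/(2j+1)}.$$

Since $j=k-3$ and $\Lambda\ge K/(32r)$, the theorem follows. □

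Let $\theta_k$ be the infimum of the exponents $\theta$ for which $\gamma_k(K,r)=O((K/r)^\theta)$ uniformly over $2\le r\le K$. Theorems 1, 3, and 4 give the following bounds.

**Corollary 2.** *We have $\theta_2=1/4$, $\theta_3=1/3$, and $3/8\le\theta_4\le2/5$. For $k\ge5$,*

$$\frac12-\frac1{4k-10}\le\theta_k\le\frac12-\frac1{4k-6}.$$

*In particular, $\theta_k>(k-1)/(2k)$ for all $k\ge6$.*

## 6 Conclusion and Future Work

For full three-variable decompositions of the UBCP, groups of $r$ BDDs leave a worst-case gap of order $(K/r)^{1/3}$. No selection rule improves this order, and a rule that ignores the weights attains it. For closed decompositions, intersections of polynomial width leave a worst-case gap of order at least $n/\log n$.

Three questions remain open. The first is the exact value of $\theta_k$ for $k\ge4$. We conjecture that it is the larger of $(k-1)/(2k)$ and $(k-3)/(2k-5)$. The second is whether Theorem 3 survives the merging of nodes, since its proof uses the fact that a flow in a full BDD determines a probability law. The third concerns decompositions in which a narrow BDD reads many variables. Our lower bounds do not cover them, and they may yield substantially stronger relaxations.

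## References

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2):212–243, 2003.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

D. Bergman and A. A. Ciré. Decomposition based on decision diagrams. In *CPAIOR 2016*, volume 9676 of *Lecture Notes in Computer Science*, pages 45–54. Springer, 2016.

D. Bergman and A. A. Ciré. Discrete nonlinear optimization by state-space decompositions. *Management Science*, 64(10):4700–4720, 2018.

R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.

H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32(3):600–622, 1931.

N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162:523–535, 2017.

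M. Cooper and M. Castro. Beyond hand-derived inequalities: Decision diagrams for cut generation in binary polynomial optimization. arXiv:2607.28511, 2026.

S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Mathematical Programming*, 154:329–352, 2015.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.

L. Lozano, D. Bergman, and J. C. Smith. On the consistent path problem. *Operations Research*, 68(6):1913–1931, 2020. Our description follows the preprint of March 24, 2018.

J. Luedtke, M. Namazifar, and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Mathematical Programming*, 136(2):325–351, 2012.

M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 54(4), Article 21, 2007.

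R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
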